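\documentclass[letterpaper,12pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,parskip,amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\opt}{opt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Oh}{\mathcal{O}}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}
\addtokomafont{sectioning}{\rmfamily}

\title{\Large Hierarchical approximation from few matrix-vector products when the tree is unknown}
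\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
We consider matrices that, like ultrametric matrices, split recursively into blocks of rank at most~$k$ after an unknown permutation. Given only products with a real $n\times n$ matrix~$A$ and its transpose, we compute a product of two sparse matrices whose Frobenius distance from~$A$ is at most $1+\delta$ times that of the best such matrix, over all permutations, plus~$\varepsilon\|A\|_F$. The number of products used and the number of nonzeros per row of the factors are polynomial in $k$, $\log(n/\varepsilon)$, and~$1/\delta$. The algorithm is randomized and takes polynomial time in exact real arithmetic. It also finds a tree and a hierarchical approximation, with polylogarithmic losses in rank and error. For general unknown block partitions in which every row and column meets blocks of small total rank, we obtain a weaker, additive guarantee in time nearly linear in~$n$.
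\end{abstract}

\section{Introduction}

A dense matrix can be multiplied quickly if its indices can be arranged in a tree whose clusters interact with low rank. Ultrametric matrices are the basic example. Nabben and Varga~\cite{NV} showed that they are completely reducible, and Hofmann and Oertel~\cite{HO} turned this into an algorithm that extracts the hidden tree from the entries in quadratic time and afterwards multiplies in linear time. Allowing higher ranks leads to the HODLR, HSS, and $\mathcal H$-matrix formats, for which we refer to Hackbusch~\cite{Hac}. In many applications, however, the matrix is an inverse, a Hessian, or a solution operator, and all one can do is apply it to vectors. Lin, Lu, and Ying~\cite{LLY} and Levitt and Martinsson~\cite{LM} construct hierarchical representations from such products. Chen et al.~\cite{Chen} obtain a HODLR approximation of rank~$k$ within a factor $1+\delta$ of the best one from $\Oh(k\log^4n/\delta^3)$ products, and Amsel et al.~\cite{AmsHSS} prove a quasi-optimal bound for HSS matrices. All these methods have to be told the tree.

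Less is known about finding it. Yu, Levitt, Reiz, and Biros~\cite{YLRB} order positive definite matrices by a heuristic that inspects entries. The branch-width algorithms of Oum and Seymour~\cite{OS} and of Korhonen and Oum~\cite{KO} find good trees for exact ranks, but they evaluate ranks of large submatrices and take time exponential in~$k$. The general method of Amsel et al.~\cite{AmsQ} for learning a matrix family from products searches through the family, and its bound on the number of products grows like the square root of the number of parameters, which is at least $\sqrt n$ in our setting.

This article shows that the tree need not be given. Let $\opt_k(A)$ be the Frobenius distance from an arbitrary real $n\times n$ matrix~$A$ to the $k$-reducible matrices of Definition~\ref{def:red}. This class contains the HSS matrices of rank~$k$ for every tree and every ordering of the indices. Our main result, Theorem~\ref{thm:main}, is a randomized polynomial-time algorithm that uses $q=\poly(k,\log(n/\varepsilon),1/\delta)$ products with $A$ and~$A^\top$ and returns a matrix~$B$ with
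\[
\|A-B\|_F\le(1+\delta)\opt_k(A)+\varepsilon\|A\|_F
\]
that can be applied to a vector in $\Oh(qn)$ operations. The matrix~$B$ is a product of two sparse matrices and need not be hierarchical itself. At the price of polylogarithmic factors in rank and error, the algorithm also returns a hierarchical matrix together with its tree. To our knowledge, no earlier algorithm handles unknown trees with a polylogarithmic number of products, and no earlier polynomial-time algorithm achieves the factor $1+\delta$ over all trees even when all entries are available. We work in exact real arithmetic, and the polynomials in our bounds have large degree.

The proof has two parts. The first finds low-rank blocks at unknown positions by hashing the columns of a matrix through a linear sketch. It applies to general block low-rank formats, including $\mathcal H$-matrices with unknown geometry, but its cost is polynomial in the inverse accuracy. The second part rounds an explicit approximation back to a hierarchical matrix. The difference of two hierarchical matrices is block low-rank even if their trees are unrelated, so the two parts can be alternated, and each round halves the error until it approaches the optimum. The pattern of alternating two approximate projections is borrowed from the model-based compressed sensing of Hegde, Indyk, and Schmidt~\cite{HIS}.

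\textbf{Outline.} Section~\ref{sec:basic} introduces the matrix classes and relates them to each other. Section~\ref{sec:coarse} is about coarse approximation from products, and Section~\ref{sec:tree} is about constructing a tree for an explicit matrix. We combine the two in Section~\ref{sec:main}.

We close with some conventions. Throughout, $n\ge2$ and $V=\{1,\dots,n\}$. The submatrix of~$A$ with rows~$I$ and columns~$J$ is~$A_{IJ}$, and $A_I=A_{II}$. From now on, $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. The vector $x|_J$ agrees with~$x$ on~$J$ and is zero elsewhere. We write $\log$ for the binary logarithm. A \emph{product} with~$A$ is an evaluation of $Ax$ or $A^\top x$ at a vector of our choice. A \emph{$q$-sparse factorization} is a representation $B=B_1B_2^\top$ in which every row of $B_1$ and of~$B_2$ has at most~$q$ nonzeros. It allows multiplication in $\Oh(qn)$ operations. As is customary, algorithms may compute with real numbers, draw uniform and Gaussian variables, and compute a singular value decomposition in $\Oh(n^3)$ operations.

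\section{Basic properties of reducible matrices}\label{sec:basic}

A \emph{cluster tree} is a rooted binary tree whose nodes are subsets of~$V$, called clusters. The root is~$V$, the leaves are the singletons, and every other node is the disjoint union of its two children. We fix $D=\lceil22\log n\rceil$. A tree in which each child has at most $31/32$ of the elements of its parent has depth at most~$D$.

\begin{definition}\label{def:red}
Let $A\in\R^{n\times n}$ and let $k,r\ge1$ be integers.
\begin{itemize}
\item[(a)] $A$ is \emph{$k$-reducible} if every $X\subset V$ with $|X|\ge2$ has a partition $X=I\cup J$ with $|I|,|J|\ge|X|/3$ such that $A_{IJ}$ and $A_{JI}$ have rank at most~$k$.
\item[(b)] $A$ is \emph{hierarchical of rank~$k$} if there is a cluster tree of depth at most~$D$ such that $\rank A_{IJ}\le k$ for all siblings $I,J$.
\item[(c)] $A$ has \emph{load} at most~$r$ if $V\times V$ can be partitioned into blocks $I\times J$ such that, for every row and for every column, the ranks of the submatrices $A_{IJ}$ that meet it sum to at most~$r$.
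\end{itemize}
\end{definition}

Each of these classes is closed and contains the zero matrix. We write $\opt_k(A)$ for the minimum of $\|A-A^*\|$ over all $k$-reducible matrices~$A^*$. Class~(b) is the HODLR format with a free choice of the tree. Class~(c) is much larger. It contains the matrices with at most $r$ nonzeros per row and column, and $\mathcal H$-matrices of block rank~$k$, logarithmic depth, and bounded sparsity constant have load $\Oh(k\log n)$.

\begin{lemma}\label{lem:classes}
The following statements hold.
\begin{enumerate}
\item Suppose that, for some cluster tree of any depth, $A_{I,V\setminus I}$ and $A_{V\setminus I,I}$ have rank at most~$k$ for all clusters~$I$. Then $A$ is $k$-reducible. In particular, hierarchical matrices of rank~$k$ are $kD$-reducible.
\item Every $k$-reducible matrix is hierarchical of rank~$k$.
\item A hierarchical matrix of rank~$K$ has a $(KD+1)$-sparse factorization. The difference of two such matrices, possibly with different trees, has load at most $2K(D+1)^2$.
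\end{enumerate}
\end{lemma}
\begin{proof}
Given $X$, descend from the root, always to a child that contains the most elements of~$X$, and stop at the first cluster~$I$ with $|I\cap X|\le2|X|/3$. Then $|I\cap X|>|X|/3$, and $I\cap X$ and $X\setminus I$ form the required partition. In a hierarchical matrix, $A_{I,V\setminus I}$ and $A_{V\setminus I,I}$ each consist of at most~$D$ submatrices of sibling blocks. This proves Statement~1. Statement~2 follows by applying Definition~\ref{def:red}(a) recursively.

The sibling blocks and the $1\times1$ diagonal blocks partition $V\times V$, and each row or column meets at most~$D$ of the former and one of the latter. Factoring each block gives the sparse factorization. In the common refinement of two such partitions, each row or column meets at most $(D+1)^2$ blocks, and the difference has rank at most~$2K$ on each of them.
\end{proof}

The hypothesis of Statement~1 is the HSS property. It holds with $k=1$ for an ultrametric matrix with arbitrary diagonal, since in the tree of~\cite[Theorem~2.4]{HO} all rows of $A_{I,V\setminus I}$ coincide.

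We call a matrix \emph{spiky}, following Hambardzumyan et al.~\cite{Ham}, if it has the form $N=\sum_b\sigma_bx_by_b^\top$, where the~$x_b$ are unit vectors with pairwise disjoint supports and so are the~$y_b$. Such a matrix has a $1$-sparse factorization, and $\|N\|^2=\sum_b\sigma_b^2$. We set
\[
\nu(M)=\max\{\langle M,N\rangle: N\text{ spiky},\ \|N\|\le1\}
=\max_{(x_b),(y_b)}\Big(\sum_b(x_b^\top My_b)^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:load}
If $L$ has load at most~$r$, then $\langle M,L\rangle\le r\,\nu(M)\|L\|$ for every matrix~$M$.
\end{lemma}
\begin{proof}
Singular value decompositions of the blocks give $L=\sum_b\sigma_bx_by_b^\top$ with unit vectors $x_b,y_b$ and $\sum_b\sigma_b^2=\|L\|^2$. Every row index lies in the support of at most~$r$ of the~$x_b$. Let it choose at most one of them, each with probability~$1/r$. Let the column indices do the same with the~$y_b$, all choices being independent. Restrict $x_b$ and~$y_b$ to the indices that chose them. The resulting sum~$N$ is spiky, with $\E N=L/r^2$ and $\E\|N\|^2=\|L\|^2/r^2$. Hence $\langle M,L\rangle=r^2\,\E\langle M,N\rangle\le r^2\nu(M)\,\E\|N\|\le r\,\nu(M)\|L\|$.
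\end{proof}

\section{Coarse approximation from products}\label{sec:coarse}

We use two standard sketches. First, if $G$ is a standard Gaussian $n\times s$ matrix with $s=\Theta(\zeta^{-2}\log(2/\rho))$, then $\|MG\|^2/s$ lies within a factor $1\pm\zeta$ of~$\|M\|^2$ with probability at least $1-\rho$, see Avron and Toledo~\cite{AT}. We refer to this as \emph{estimating}~$\|M\|^2$. Second, we need the heavy hitters sketch of Charikar, Chen, and Farach-Colton~\cite{CCF} with fast decoding. Sharp bounds are due to Larsen et al.~\cite{LNNT}, but the following simple version suffices.

\begin{lemma}\label{lem:hh}
For $\theta,\rho\in(0,1)$ there is a random $n\times s$ matrix~$S$ with $s=\poly(\log(n/\rho),1/\theta)$, which can be drawn in time $\Oh(ns)$, with the following property. For each fixed $y\in\R^n$, one can compute from $S^\top y$ in time $\poly(s)$ a sparse vector~$\hat y$ such that $\|y-\hat y\|_\infty\le\theta\|y\|$ with probability at least $1-\rho$.
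\end{lemma}
\begin{proof}
Hash the indices uniformly into $\lceil10/\theta^2\rceil$ buckets. An index with $|y_i|>\theta\|y\|$ carries at least $5/6$ of the squared norm of its bucket with probability at least~$1/2$. In that case, each binary digit of~$i$ is found by comparing norm estimates of the two parts into which this digit divides the bucket. With $\Oh(\log(n/\rho))$ repetitions, we obtain a short list that contains all such indices. On the list we take $\hat y_i=(GG^\top y)_i/s'$ for a Gaussian matrix~$G$ with $s'=\Theta(\theta^{-2}\log(n/\rho))$ columns, which has error at most $\theta\|y\|$ by Gaussian concentration. Elsewhere we take $\hat y_i=0$.
\end{proof}

By \emph{sketching the rows} of~$M$ we mean forming $MS$, which takes~$s$ products, and decoding each of its rows. Columns are sketched by forming~$M^\top S$.

Algorithm~\ref{alg:spiky} looks for a spiky matrix that correlates with~$M$. It labels each column by its largest entry after a random rescaling of the rows. This rescaling is the precision sampling of Andoni, Krauthgamer, and Onak~\cite{AKO}. Since all columns share it, similar columns tend to receive the same label, as in Broder's hashing~\cite{Bro}. One further product then supplies a direction for all label classes at once.

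\begin{algorithm}[ht]
\caption{Spiky Fit}\label{alg:spiky}
\begin{algorithmic}[1]
\Require products with $M\in\R^{n\times n}$, number $\gamma\in(0,1)$
\Ensure spiky matrix $N$
\State $\lambda\gets\ln(8n)$, \ $\beta\gets\gamma^4/(2^{19}\lambda^2)$\label{line:beta}
\State draw $u_1,\dots,u_n$ independently and uniformly from $(0,1]$
\State sketch the columns of $\diag(u_i^{-1/2}:i\in V)\,M$ with $\theta=1/5$ and $\rho=1/2$
\State $\varphi(j)\gets$ an index $p$ maximizing $|\hat y_p|$, where $\hat y$ is decoded column $j$, for $j\in V$
\State $z\gets M^\top g$ for a standard Gaussian vector $g$
\State $w_p\gets z|_{\varphi^{-1}(p)}$ scaled to unit length, or $0$ if this vector vanishes, for $p\in V$
\State sketch the rows of $MW$, where $W=[w_1,\dots,w_n]$, with $\theta=\beta/5$ and $\rho=1/(2n)$\label{line:rows}
\For{$i\in V$}
\State row $i$ of $N\gets\hat y_pw_p^\top$, where $\hat y$ is decoded row $i$ and $p$ maximizes $|\hat y_p|$
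\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:spiky}
Algorithm~\ref{alg:spiky} returns a spiky matrix~$N$. If $\nu(M)^2\ge\gamma\|M\|^2>0$, then $\|M-N\|^2\le(1-\beta)\|M\|^2$ with probability at least~$\beta$.
\end{theorem}
\begin{proof}
The vectors~$w_p$ have disjoint supports and each row of~$N$ is a multiple of one of them, so $N$ is spiky. By homogeneity, let $M=[m_{ij}]$ have norm one. Take vectors $x_b,y_b$ that attain~$\nu(M)$, and put $v_b=M^\top x_b$. Let $c_j$ be the squared norm of column~$j$. Put $a_j=(v_b)_j^2$ if $j$ lies in the support of~$y_b$, and $a_j=0$ if it lies in no such support. Then
\[
\sum_jc_j=1\qquad\text{and}\qquad\sum_ja_j\ge\sum_b\langle v_b,y_b\rangle^2\ge\gamma .
\]
Let $p_b$ be the index~$i$ that maximizes $(x_b)_i^2/u_i$. It is unique almost surely and lies in the support of~$x_b$, so the~$p_b$ are distinct. We first show that, for $j$ in the support of~$y_b$ with $a_j>0$,
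\begin{equation}\label{eq:collide}
\Prob\big(\varphi(j)=p_b\big)\ge\frac{a_j}{256\lambda c_j}.
\end{equation}
Consider the probability vectors given by $q_i=m_{ij}^2/c_j$ and $\xi_i=(x_b)_i^2$. Fix an index~$p$ with $s_p\coloneqq\min\{q_p,\xi_p\}/(32\lambda)>0$, and condition on a value $u_p\le s_p$. We exclude three events.
\begin{itemize}
\item Some $i\ne p$ has $u_i<1/(8n)$. This has probability at most $1/8$.
\item The sum of $q_i/u_i$ over those $i\ne p$ with $u_i\ge1/(8n)$ exceeds~$8\lambda$. The sum has expectation at most~$\lambda$, so this has probability at most~$1/8$.
\item Some $i\ne p$ has $u_i\le u_p\xi_i/\xi_p$. This has probability at most $u_p/\xi_p\le1/4$.
\end{itemize}
If none of them occurs, then $p=p_b$ and $q_p/u_p\ge32\lambda\ge4\sum_{i\ne p}q_i/u_i$. So the rescaled column~$y$ satisfies $|y_p|\ge2\|y\|/\sqrt5$ and $|y_i|\le\|y\|/\sqrt5$ for $i\neq p$. As $1/\sqrt5>2/5$, we get $\varphi(j)=p$ whenever the sketch succeeds on this column. The events obtained for different~$p$ are disjoint, because each of them determines~$p_b$. Thus $\Prob(\varphi(j)=p_b)\ge\frac14\sum_ps_p$. Now \eqref{eq:collide} follows from
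\[
\frac{a_j}{c_j}\le\Big(\sum_i\sqrt{q_i\xi_i}\Big)^2\le\sum_i\min\{q_i,\xi_i\}\sum_i\max\{q_i,\xi_i\}\le2\sum_i\min\{q_i,\xi_i\}.
\]

The sets $J_b=\varphi^{-1}(p_b)$ are pairwise disjoint. By \eqref{eq:collide} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mass}
\E\sum_b\big\|v_b|_{J_b}\big\|^2\ge\sum_{j:\,a_j>0}\frac{a_j^2}{256\lambda c_j}\ge\frac{\gamma^2}{256\lambda}.
\end{equation}
Next, consider $G=\sum_i\max_p(MW)_{ip}^2$. Since the nonzero~$w_p$ are orthonormal, $G\le1$. Since the~$x_b$ are unit vectors with disjoint supports,
\[
G\ge\sum_b(x_b^\top Mw_{p_b})^2=\sum_b\langle v_b,w_{p_b}\rangle^2 .
\]
Consequently, the random variable
\[
X=\sum_b\big|\langle v_b,z|_{J_b}\rangle\big|=\sum_b|\langle v_b,w_{p_b}\rangle|\,\big\|z|_{J_b}\big\|
\]
is at most $\sqrt G\,\|z\|$. As $\E\|z\|^2=1$, this gives $(\E X)^2\le\E G$. Conditioned on $u$ and~$\varphi$, the number $\langle v_b,z|_{J_b}\rangle=g^\top M(v_b|_{J_b})$ is a centered Gaussian variable with standard deviation
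\[
\big\|M(v_b|_{J_b})\big\|\ge x_b^\top M(v_b|_{J_b})=\big\|v_b|_{J_b}\big\|^2 .
\]
Together with \eqref{eq:mass}, we obtain $\E G\ge\frac2\pi\gamma^4/(256\lambda)^2\ge4\beta$. Hence $G\ge2\beta$ with probability at least~$2\beta$.

Given this, the sketch in Line~\ref{line:rows} succeeds on all rows with probability at least~$1/2$. Let $M_i$, $N_i$, and $y$ be row~$i$ of $M$, $N$, and~$MW$, and let $p$ be the index chosen for this row. Then $\|y\|\le\|M_i\|$ and $|y_p|\ge\|y\|_\infty-2\theta\|y\|$, so that
\[
\|M_i-N_i\|^2\le\|M_i\|^2-y_p^2+(y_p-\hat y_p)^2\le\|M_i\|^2-\|y\|_\infty^2+5\theta\|M_i\|^2 .
\]
Summing over~$i$ yields $\|M-N\|^2\le1-G+\beta\le1-\beta$.
\end{proof}

We now iterate, in the manner of the relaxed greedy algorithm of Jones~\cite{Jon} and the cut decomposition of Frieze and Kannan~\cite{FK}.

\begin{algorithm}[ht]
\caption{Coarse Fit}\label{alg:coarse}
\begin{algorithmic}[1]
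\Require products with $M\in\R^{n\times n}$, integer $r\ge1$, numbers $\delta,\rho\in(0,1)$
\Ensure sum $B$ of spiky matrices
\State $\gamma\gets\delta^4/(512r^2)$, \ $\beta$ as in Algorithm~\ref{alg:spiky}, \ $\zeta\gets\beta\delta^2/2$, \ $T\gets\lceil2/\zeta\rceil+1$, \ $B\gets0$
\For{$t=1,\dots,T$}
\State $\mathcal C\gets\{B,\ (1-\delta^2/48)B\}$
\State run Algorithm~\ref{alg:spiky} on $M-B$ and $\gamma$ independently $\lceil\beta^{-1}\ln(2T/\rho)\rceil$ times
\State add $B+N$ to $\mathcal C$ for each output $N$
\State estimate all $\|M-B'\|^2$, $B'\in\mathcal C$, within $1\pm\zeta/10$, with total failure probability $\rho/(2T)$
\State $B\gets$ the member of $\mathcal C$ with the smallest estimate
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:coarse}
With probability at least $1-\rho$, the output of Algorithm~\ref{alg:coarse} satisfies
\[
\|M-B\|^2\le\min\{\|M-L\|^2: L\text{ has load at most }r\}+\delta^2\|M\|^2 .
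\]
\end{theorem}
\begin{proof}
The case $M=0$ is trivial, so let $\|M\|=1$. Let $L$ attain the minimum and put $\Delta=\|M-L\|^2$. Then $\Delta\le1$ and $\|L\|\le2$. Consider an iteration that starts with the residual $R=M-B$, where $\Phi=\|R\|^2\le2$, and suppose first that $\Phi>\Delta+\delta^2/2$. We claim that some $B'\in\mathcal C$ has $\|M-B'\|^2\le\Phi-\zeta$, except with probability $\rho/(2T)$. Indeed,
\[
\langle R,L\rangle-\langle R,B\rangle=\Phi-\langle R,M-L\rangle\ge(\Phi-\Delta)/2\ge\delta^2/4 .
\]
If $\langle R,L\rangle\ge\delta^2/8$, then Lemma~\ref{lem:load} gives $\nu(R)\ge\delta^2/(16r)$, and so $\nu(R)^2\ge\gamma\Phi$. By Theorem~\ref{thm:spiky}, each run then lowers~$\Phi$ by $\beta\Phi\ge\zeta$ with probability at least~$\beta$. Otherwise $\langle R,B\rangle\le-\delta^2/8$. With $\mu=\delta^2/48$ and $\|B\|^2\le(1+\sqrt2)^2\le6$, we find
\[
\|R+\mu B\|^2\le\Phi-\mu\delta^2/4+6\mu^2=\Phi-\delta^4/384\le\Phi-\zeta .
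\]
This proves the claim.

If the estimates are correct, the selected matrix has squared error at most $1+\zeta/4$ times the smallest one in~$\mathcal C$. Since $B\in\mathcal C$, the loss is at most~$\zeta/2$. So an iteration with $\Phi>\Delta+\delta^2/2$ lowers~$\Phi$ by at least~$\zeta/2$, and any other iteration ends with $\Phi\le\Delta+\delta^2/2+\zeta/2\le\Delta+\delta^2$. As $\Phi=1$ initially, the bound $\Phi\le2$ is maintained, and $\Phi\le\Delta+\delta^2$ is reached within $T$ iterations and is never lost again.
\end{proof}

\begin{corollary}\label{cor:coarse}
There is a bound $q=\poly(r,\log(n/\rho),1/\delta)$ such that Algorithm~\ref{alg:coarse} uses at most $q$ products with~$M$ and $\Oh(qn)$ further operations, and returns~$B$ in a $q$-sparse factorization.
\end{corollary}
\begin{proof}
The matrix~$B$ is always a sum of at most~$T$ spiky matrices. A product with $M-B$ thus costs one product with~$M$ and $\Oh(Tn)$ operations. The matrix~$W$ has at most~$n$ nonzeros. The number of runs and the sizes of all sketches are polynomial in $1/\zeta$ and $\log(n/\rho)$, and so is the time to decode one row or column.
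\end{proof}

\section{Tree construction}\label{sec:tree}

The aim of this section is to round an explicit matrix to a hierarchical one. The main task is to find a single balanced split. Until Theorem~\ref{thm:split}, we fix a rational $m\times m$ matrix~$M$ with $m\ge2$ and index set $\Omega=\{1,\dots,m\}$, as well as integers $\Lambda\ge\log(4+\|M\|^2)$ and $\ell=\lceil\log m\rceil+10$. As a substitute for the rank we use
\[
F(I,J)=\log\det(\Id+M_{IJ}M_{IJ}^\top)\qquad\text{and}\qquad f(S)=F(S,\Omega\setminus S)+F(\Omega\setminus S,S),
\]
where $F(I,J)=0$ if $I$ or $J$ is empty. This function is familiar as the cut capacity of a Gaussian relay network, see Parvaresh and Etkin~\cite{PE}. It is the sum of $\log(1+\sigma^2)$ over the singular values~$\sigma$ of~$M_{IJ}$, and each of these satisfies
\begin{equation}\label{eq:soft}
\min\{1,\sigma^2\}\le\log(1+\sigma^2)\le\min\{\Lambda,2\sigma^2\}\le\Lambda\min\{1,\sigma^2\}.
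\end{equation}
Viewing the determinant as a Gram determinant, we see that the \emph{gain} of a row $i\notin I$ is
\begin{equation}\label{eq:gain}
F(I\cup\{i\},J)-F(I,J)=\log\min_{x\in\R^I}\big(1+\|x\|^2+\|M_{iJ}-x^\top M_{IJ}\|^2\big).
\end{equation}
It is nonnegative, nonincreasing in~$I$, and nondecreasing in~$J$. The same holds for the gain of a column, with the roles of $I$ and~$J$ exchanged.

We relax cuts to semimetrics as Leighton and Rao~\cite{LR} do, and round along a line as in Feige, Hajiaghayi, and Lee~\cite{FHL} and Chekuri et al.~\cite{CKRV}. Since $f$ is not the cut function of a graph, we have to produce suitable graphs first. For a matrix~$X$, let $Q(X)=X(\Id+X^\top X)^{-1}=(\Id+XX^\top)^{-1}X$. Its singular values are $\sigma/(1+\sigma^2)\le1/2$, where $\sigma$ runs through those of~$X$. For disjoint $R,C\subset\Omega$, define the $m\times m$ matrix $H^{R,C}$ by
\[
H^{R,C}_{ij}=\frac16\sum_{l=0}^\Lambda Q(2^{-l}M_{RC})_{ij}^2\quad\text{for }(i,j)\in R\times C
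\]
and by zero elsewhere. For $S\subset\Omega$, let $d^S_{ij}=1$ if exactly one of $i,j$ lies in~$S$, and $d^S_{ij}=0$ otherwise.

\begin{lemma}\label{lem:cert}
The entries of $H=H^{R,C}$ sum to at least $F(R,C)/(40\Lambda)$ and to at most~$m$. Moreover, $\langle H,d^S\rangle\le f(S)$ for every $S\subset\Omega$.
\end{lemma}
\begin{proof}
A singular value~$\sigma$ of $M_{RC}$ contributes $\frac16\sum_lt_l^2/(1+t_l^2)^2$ to the sum of the entries, where $t_l=2^{-l}\sigma$. This is at most $\frac16\sum_l\min\{t_l^2,t_l^{-2}\}\le1$. It is at least $\frac16\cdot\frac4{25}\min\{1,\sigma^2\}$, as we see from $l=0$ if $\sigma<1$, and from the~$l$ with $1\le t_l<2$ otherwise. So the first statement follows from~\eqref{eq:soft}.

Now let $X=2^{-l}M_{RC}$, and let $E$ and~$N$ arise from $X$ and~$Q(X)$ by deleting all entries with $d^S_{ij}=0$. Changing the signs of the rows and columns in~$S$ turns $X$ into $X'=X-2E$, and it turns $Q(X)$ into $Q(X')=Q(X)-2N$. With $P=(\Id+XX^\top)^{-1}$ and $P'=(\Id+X'^\top X')^{-1}$, we get
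\[
N=\tfrac12P\big[X(\Id+X'^\top X')-(\Id+XX^\top)X'\big]P'=PEP'-Q(X)E^\top Q(X').
\]
Write $E=E_1+E_2$, where $E_1$ collects the~$p$ singular values larger than one. The formula shows that $N$ is within Frobenius distance $\frac54\|E_2\|$ of a matrix of rank at most~$2p$. Also, all singular values of $N=(Q(X)-Q(X'))/2$ are at most~$1/2$. By the Eckart--Young theorem,
\[
\|N\|^2\le\frac p2+\frac{25}{16}\|E_2\|^2\le2\sum_\tau\min\{1,4^{-l}\tau^2\},
\]
where $\tau$ runs through the singular values of $M_{R\cap S,C\setminus S}$ and $M_{R\setminus S,C\cap S}$. The sum $\sum_{l\ge0}\min\{1,4^{-l}\tau^2\}$ equals $\frac43\tau^2$ for $\tau\le1$ and is at most $\frac73+\log\tau$ for $\tau>1$. In both cases it is at most $3\log(1+\tau^2)$. Therefore $\langle H,d^S\rangle\le F(R\cap S,C\setminus S)+F(R\setminus S,C\cap S)\le f(S)$.
\end{proof}

The next lemma says that if the level sets of a function have large values of~$f$ on average, then there is a large submatrix whose rows and columns are far apart. The quantity~$\Psi$ in its proof is modeled on Woerdeman's formula~\cite{Woe} for the minimal rank of a completion of a triangular pattern.

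\begin{lemma}\label{lem:line}
Let $z\in[0,1]^m$ be rational and $S_\theta=\{i:z_i\le\theta\}$. One can compute in polynomial time a list of triples $(R,C,g)$, where $g>0$ and $|z_i-z_j|\ge g$ for all $i\in R$ and $j\in C$, such that the maximum~$\kappa$ of $gF(R,C)$ over the list satisfies
\[
\int_0^1f(S_\theta)\,d\theta\le2\Lambda+2^{13}\ell\kappa .
\]
\end{lemma}
\begin{proof}
It suffices to bound $\int_0^1F(S_\theta,\Omega\setminus S_\theta)\,d\theta$ by $\Lambda+2^{12}\ell\kappa$. The other half of~$f$ is handled by applying this to~$M^\top$, which adds the triples $(C,R,g)$ to the list. Assume $z_1\le\dots\le z_m$, and write $I_{\le i}=\{i'\in I:i'\le i\}$ and so on. For $(i,j)\in I\times J$, put
\[
\mu_{IJ}(i,j)=F(I_{\le i},J_{\ge j})-F(I_{<i},J_{\ge j})-F(I_{\le i},J_{>j})+F(I_{<i},J_{>j}),
\]
which is nonnegative by~\eqref{eq:gain}. A \emph{staircase} is a set $\Sigma\subset\Omega\times\Omega$ that is closed under decreasing the first and increasing the second coordinate. Let $\Psi_\Sigma(I,J)$ be the sum of $\mu_{IJ}$ over $\Sigma\cap(I\times J)$.

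Summation over~$j$ telescopes. So $\Psi_\Sigma(I,J)$ is the sum over $i\in I$ of the gain of row~$i$ with respect to the rows $I_{<i}$ and the columns $\{j\in J:(i,j)\in\Sigma\}$. By~\eqref{eq:gain}, it is therefore nondecreasing in~$J$ and subadditive in~$I$. Summing over~$i$ first shows in the same way that it is nondecreasing in~$I$ and subadditive in~$J$. Furthermore, $\Psi_\Sigma(I,J)\le\Psi_{\Omega\times\Omega}(I,J)=F(I,J)$. We abbreviate $\mu=\mu_{\Omega\Omega}$, $\mu(\Sigma)=\Psi_\Sigma(\Omega,\Omega)$, and $h_{ij}=z_j-z_i$. The set $S_\theta\times(\Omega\setminus S_\theta)$ is a staircase of $\mu$-weight $F(S_\theta,\Omega\setminus S_\theta)$, and so
\begin{equation}\label{eq:lovasz}
\int_0^1F(S_\theta,\Omega\setminus S_\theta)\,d\theta=\sum_{h_{ij}>0}\mu(i,j)\,h_{ij}.
\end{equation}

Let $L$ be a power of two in $[1/m,2^9]$, let $g=2^{-11}L$, and let $t\in[0,2L)$. With $t_a=t+2La$ for $a\in\mathbb Z$, define
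\begin{align*}
R&=\{i: t_a-L+g/2\le z_i\le t_a-g/2\text{ for some }a\},\\
C&=\{j: t_a+g/2\le z_j\le t_a+L-g/2\text{ for some }a\},\\
\Sigma&=\{(i,j): z_i\le t_a-g/2\text{ and }z_j\ge t_a+g/2\text{ for some }a\}.
\end{align*}
Our list consists of these triples $(R,C,g)$. There are at most $\ell$ values of~$L$, and for each of them the pair $(R,C)$ changes at only $\Oh(m)$ values of~$t$. The set~$\Sigma$ is a staircase, and each of its elements outside $R\times C$ belongs to the staircase $\Sigma'=\{(i,j):h_{ij}>L\}$. The properties of~$\Psi$ imply
\[
\mu(\Sigma)\le\Psi_\Sigma(R,C)+\Psi_\Sigma(R,\Omega\setminus C)+\Psi_\Sigma(\Omega\setminus R,\Omega)\le\kappa/g+2\mu(\Sigma').
\]
A pair $(i,j)$ lies in~$\Sigma$ for a set of offsets~$t$ of measure $\min\{2L,\max\{0,h_{ij}-g\}\}$. Integration over~$t$ thus gives
\begin{equation}\label{eq:scale}
\sum_{i,j}\mu(i,j)\Big(\min\{2L,\max\{0,h_{ij}-g\}\}-4L\cdot\mathbf 1[h_{ij}>L]\Big)\le2^{12}\kappa .
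\end{equation}
We sum \eqref{eq:scale} over~$L$ and examine the coefficient of $\mu(i,j)$. It is nonnegative if $h=h_{ij}<1/m$. Otherwise, let $L_0\in[h,2h)$ be a power of two. The ten scales $L_0,\dots,2^9L_0$ contribute at least $10h-L_0/2\ge9h$, and the negative terms, which need $L\le L_0/2$, total at most $4L_0\le8h$ in absolute value. So the coefficient is at least~$h$. The pairs with $h_{ij}\ge1/m$ hence contribute at most $2^{12}\ell\kappa$ to~\eqref{eq:lovasz}, and the others contribute at most $F(\Omega,\Omega)/m\le\Lambda$.
\end{proof}

Let $\mathcal P_0$ be the polytope of semimetrics $d\in[0,1]^{m\times m}$ on~$\Omega$ with $\sum_{i,j}d_{ij}\ge\frac49m^2$. We write $B_d(v,s)=\{i:d_{vi}\le s\}$.

\begin{algorithm}[ht]
\caption{Balanced Split}\label{alg:split}
\begin{algorithmic}[1]
\Require rational $m\times m$ matrix $M$, integers $\Lambda\ge\log(4+\|M\|^2)$ and $b\ge1$
\Ensure set $S\subset\Omega$
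\State $\mathcal P\gets\mathcal P_0$, \ $s\gets1/(8\ell)$
\While{$\mathcal P\ne\emptyset$}
\State $d\gets$ the point of smallest norm in $\mathcal P$, \ $U\gets\emptyset$, \ $X\gets\Omega$
\While{$|\Omega\setminus X|<m/16$}
\State pick $v\in X$ and the least integer $t\ge0$ with $|X\cap B_d(v,ts+s)|\le2|X\cap B_d(v,ts)|$
\State $U\gets U\cup(X\cap B_d(v,ts))$, \ $X\gets X\setminus B_d(v,ts+s)$
\EndWhile
\State $z_i\gets\min\{1,\min_{j\in U}d_{ij}/s\}$ for $i\in\Omega$
\If{a triple $(R,C,g)$ of Lemma~\ref{lem:line} has $\langle H^{R,C},d\rangle\ge2b$}
\State $\mathcal P\gets\{d'\in\mathcal P:\langle H^{R,C},d'\rangle\le b\}$
\Else
\State \Return a set $S_\theta$ with $0\le\theta<1$ that minimizes $f$\label{line:ret}
\EndIf
\EndWhile
\State \Return any set of $\lfloor m/2\rfloor$ indices
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:split}
Algorithm~\ref{alg:split} runs in time polynomial in~$\Lambda$ and the size of its input, and returns a set~$S$ with $m/32\le|S|\le31m/32$. If some~$S^*$ with $m/3\le|S^*|\le2m/3$ has $f(S^*)\le b$, then $f(S)\le2^{23}\Lambda\ell^2b$.
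\end{theorem}
\begin{proof}
For $d\in\mathcal P_0$, a ball of radius~$1/8$ has at most $7m/8$ elements, since otherwise $\sum_{i,j}d_{ij}\le(1-\frac34\cdot\frac{49}{64})m^2<\frac49m^2$. In the inner loop we have $t\le\log m$, so all removed balls have radius at most~$1/8$. When this loop ends, we thus have $|X|\ge m/16$ and $|U|\ge|\Omega\setminus X|/2\ge m/32$, and all distances between $U$ and~$X$ exceed~$s$. So $z$ is zero on~$U$ and one on~$X$, and all sets in Line~\ref{line:ret} have the claimed size.

If a constraint $H=H^{R,C}$ is added and $d'$ is the next point, then $\|d'-d\|\ge b/\|H\|\ge1/m$ by Lemma~\ref{lem:cert}. Since $d$ has the smallest norm in a convex set that contains~$d'$, we get $\|d'\|^2\ge\|d\|^2+1/m^2$. As $\|d\|^2\le m^2$, there are at most $m^4+1$ rounds. The constraints are rational and of polynomial size, so each~$d$ can be computed in polynomial time by convex quadratic programming~\cite{KTK}.

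If $S^*$ exists, then $d^{S^*}\in\mathcal P_0$, and this point satisfies all added constraints by Lemma~\ref{lem:cert}. The algorithm therefore stops in Line~\ref{line:ret}. We have $d_{ij}\ge s|z_i-z_j|$, so each triple of the last round satisfies
\[
2b>\langle H^{R,C},d\rangle\ge\frac g{8\ell}\cdot\frac{F(R,C)}{40\Lambda}.
\]
Hence $\kappa\le640\Lambda\ell b$, and Lemma~\ref{lem:line} gives $f(S)\le2\Lambda+2^{13}\cdot640\,\Lambda\ell^2b\le2^{23}\Lambda\ell^2b$.
\end{proof}

\begin{corollary}\label{cor:round}
Let $1\le k\le n$ and $\Theta\ge2$. There are an integer $K=\Oh(k\log^2(n\Theta)\log^2n)$ with $K\ge k$, a number $1\le\Gamma=\Oh(\log(n\Theta)\log^{3/2}n)$, and a procedure $\textsc{Round}(Y,\eta)$ with the following properties. Given $\eta>0$ and the entries of $Y\in\R^{n\times n}$ with $\|Y\|\le\Theta\eta$, it returns a hierarchical matrix~$Z$ of rank~$K$ and its tree in $\poly(n,\log\Theta)$ operations. If $\opt_k(Y)\le\eta$, then $\|Y-Z\|\le\Gamma\eta$.
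\end{corollary}
\begin{proof}
Scale so that $\eta=1$, and round the entries of~$Y$ to multiples of~$1/n$. This gives $Y'$ with $\|Y-Y'\|\le1$. Put
\[
\Lambda=\lceil\log(4+n^4(\Theta+1)^2)\rceil,\qquad b=3k\Lambda,\qquad K=2^{23}\Lambda(\lceil\log n\rceil+10)^2b .
\]
We build the tree from the root. For a cluster~$X$ with $|X|\ge2$, run Algorithm~\ref{alg:split} on $Y'_X/\tau$ for all powers of two $\tau\in[n^{-2},4]$. Among the resulting splits, keep one for which truncating the two off-diagonal blocks of~$Y'_X$ to rank~$K$ causes the smallest error. The truncated blocks and the diagonal of~$Y'$ form~$Z$. All splits are balanced, so the depth is at most~$D$.

Suppose that $\opt_k(Y)\le1$. Then $Y'=A^*+E$ with $A^*$ being $k$-reducible and $\|E\|\le2$. For a cluster~$X$, put $e=\max\{\|E_X\|,1/n\}$, and consider a power of two~$\tau$ with $e/\sqrt k\le\tau\le2e/\sqrt k$. It is among those we tried. Let $S^*$ be a part of the partition of~$X$ that Definition~\ref{def:red}(a) provides for~$A^*$. In the two off-diagonal blocks of $Y'_X/\tau$, the squares of the singular values beyond the $k$th sum to at most $\|E_X\|^2/\tau^2\le k$. So \eqref{eq:soft} gives $f(S^*)\le2k\Lambda+2k\le b$, and Theorem~\ref{thm:split} yields a split with $f(S)\le K$. By \eqref{eq:soft} again, its blocks have at most~$K$ singular values larger than one, and the squares of the others sum to at most~$K$. The squared truncation error at~$X$ is thus at most
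\[
K\tau^2\le\frac{4K}k\big(\|E_X\|^2+n^{-2}\big).
\]
Clusters of the same depth are disjoint, and fewer than~$n$ clusters are split. Hence $\|Y'-Z\|^2\le4K(4D+1)/k$, and we may take $\Gamma=1+\sqrt{4K(4D+1)/k}$.
\end{proof}

\section{Fast multiplication without a given tree}\label{sec:main}

Algorithm~\ref{alg:main} alternates the procedures of the previous two sections. Only the calls to Algorithm~\ref{alg:coarse} and the norm estimates access~$A$. Each of them uses fresh randomness and is run with failure probability $1/(n(3T+4))$.

\begin{algorithm}[ht]
\caption{Approximation with Unknown Tree}\label{alg:main}
\begin{algorithmic}[1]
\Require products with $A\in\R^{n\times n}$, integer $1\le k\le n$, numbers $\delta,\varepsilon\in(0,1)$
\Ensure matrix $B$ in sparse factorization, hierarchical matrix $Z$ with its tree
\State $T\gets\lceil\log(1/\varepsilon)\rceil+1$, \ $K,\Gamma$ as in Corollary~\ref{cor:round} for $\Theta=2^T$, \ $r\gets2K(D+1)^2$
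\State estimate $a$ with $\|A\|\le a\le2\|A\|$, and return $B=Z=0$ if $a=0$
\State $Z_0\gets0$, \ $\eta_t\gets2^{-t}a$ for $t=0,\dots,T$
\For{$t=0,\dots,T$}
\State $Y_t\gets Z_t+{}$output of Algorithm~\ref{alg:coarse} for $A-Z_t$ with load $r$ and accuracy $\delta/(20\Gamma)$
\If{$t=T$ or $\|Y_t\|>3a$} leave the loop\label{line:stop}
\EndIf
\State $Z_{t+1}\gets\textsc{Round}(Y_t,3\eta_{t+1})$
\EndFor
\State estimate $\|A-Y_t\|^2$ and $\|A-Z_t\|^2$ within $1\pm\delta/5$ for all computed $Y_t$ and $Z_t$
\State \Return the matrix $B=Y_t$ and the matrix $Z=Z_{t'}$ with the smallest estimates
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times n}$ be arbitrary, $1\le k\le n$, and $\delta,\varepsilon\in(0,1)$. There is a bound $q=\poly(k,\log(n/\varepsilon),1/\delta)$ such that Algorithm~\ref{alg:main} uses at most~$q$ products with~$A$ and $\poly(n,\log(1/\varepsilon),1/\delta)$ further operations. With probability at least $1-1/n$, its output has the following properties.
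\begin{enumerate}
\item The matrix $B$ is given in a $q$-sparse factorization, and
\[
\|A-B\|\le(1+\delta)\opt_k(A)+\varepsilon\|A\| .
\]
\item The matrix $Z$ is hierarchical of rank $\Oh(k\log^2(n/\varepsilon)\log^2n)$ for the returned tree, and
\[
\|A-Z\|\le\Oh\big(\log(n/\varepsilon)\log^{3/2}n\big)\cdot\big(\opt_k(A)+\varepsilon\|A\|\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Line~\ref{line:stop} ensures $\|Y_t\|\le3a\le2^T\cdot3\eta_{t+1}$ in every call to \textsc{Round}, as Corollary~\ref{cor:round} requires. So every~$Z_t$ is hierarchical of rank~$K$. The bounds on products, operations, and sparsity follow from Lemma~\ref{lem:classes} and Corollaries~\ref{cor:coarse} and~\ref{cor:round}.

There are at most $3T+4$ randomized steps, and we assume that all of them succeed. We may also assume $A\neq0$. Let $A^*$ be a $k$-reducible matrix at distance $\omega=\opt_k(A)$ from~$A$. Since $\omega\le\|A\|\le\eta_0$, there is a largest $t^*\le T$ with $\omega\le\eta_{t^*}$. We show by induction that, for $t\le t^*$, the loop reaches step~$t$ and
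\begin{equation}\label{eq:inv}
\|A-Z_t\|\le5\Gamma\eta_t\qquad\text{and}\qquad\|A-Y_t\|\le\omega+\delta\eta_t/4 .
\end{equation}
The first inequality is clear for $t=0$. Suppose that it holds for some $t\le t^*$. By Lemma~\ref{lem:classes}, the matrix $A^*-Z_t$ has load at most~$r$, and its distance from $A-Z_t$ is~$\omega$. Theorem~\ref{thm:coarse} therefore gives
\[
\|A-Y_t\|^2\le\omega^2+\Big(\frac\delta{20\Gamma}\Big)^2(5\Gamma\eta_t)^2,
\]
which implies the second inequality. In particular, $\|Y_t\|\le3a$. If $t<t^*$, the loop thus continues, and we have $\omega\le\eta_{t+1}$. It follows that $\|A-Y_t\|\le2\eta_{t+1}$ and $\opt_k(Y_t)\le\|Y_t-A^*\|\le3\eta_{t+1}$. Corollary~\ref{cor:round} now yields $\|A-Z_{t+1}\|\le(2+3\Gamma)\eta_{t+1}\le5\Gamma\eta_{t+1}$, which completes the induction.

If $t^*<T$, then $\eta_{t^*}<2\omega$, and otherwise $\eta_{t^*}\le\varepsilon\|A\|$. The final selection loses at most a factor $1+\delta/4$ in the norm. So \eqref{eq:inv} for $t=t^*$ gives
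\[
\|A-B\|\le(1+\delta/4)\big((1+\delta/2)\,\omega+\varepsilon\|A\|/4\big)\le(1+\delta)\,\omega+\varepsilon\|A\|
\]
and $\|A-Z\|\le7\Gamma(2\omega+\varepsilon\|A\|)$.
\end{proof}

\begin{corollary}
Let $A$ be $k$-reducible, for example an ultrametric matrix with $k=1$ or an HSS matrix of rank~$k$ in an unknown order. From $\poly(k,\log(n/\varepsilon))$ products one can compute in polynomial time, with probability at least $1-1/n$, a matrix~$Z$ with $\|A-Z\|\le\varepsilon\|A\|$ that can be applied to a vector in $\Oh(nk\log^2(n/\varepsilon)\log^3n)$ operations.
\end{corollary}
\begin{proof}
We have $\opt_k(A)=0$. Apply Statement~2 of Theorem~\ref{thm:main} with $\delta=1/2$ and with $c(\varepsilon/n)^2$ in place of~$\varepsilon$, where $c>0$ is a small absolute constant, and use Statement~3 of Lemma~\ref{lem:classes}.
\end{proof}

Nothing of this kind is possible by reading entries. A matrix whose only nonzeros are one symmetric pair of ones satisfies the ultrametric inequalities, and locating this pair takes $\Omega(n^2)$ inspections.

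Two questions remain open. The rounding step is the only part of Algorithm~\ref{alg:main} whose running time is not nearly linear in~$n$, and we do not know whether it can be made so. Also, for general matrices of small load we only have Theorem~\ref{thm:coarse}, whose cost is polynomial in the inverse accuracy. A polylogarithmic dependence would give a high-accuracy fast multipole method that needs no geometry.

\end{document}
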